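\documentclass[12pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\newtheorem{assumption}{Assumption}
\numberwithin{theorem}{section}
\numberwithin{proposition}{section}
\numberwithin{lemma}{section}
\numberwithin{remark}{section}
\numberwithin{corollary}{section}
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Spectral Gap of Time-Upwind Space-Time Isogeometric Analysis
and Its Consequences for Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Tensor product solvers for time-upwind space-time Isogeometric Analysis
decompose a pencil of two non-symmetric temporal matrices. Their analysis
assumes that its eigenvalues have positive real parts. We prove this and
determine the size of the gap. Consider continuous splines of any degree $p$
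on any knot vector, with first span $h_1$ and largest span $h$, and an upwind
parameter $0<\delta\le h_1/(p+1)^2$. Then all real parts are at least
$\max\{c,1-Cp^{-1/2}\}\,\gamma$, where $\gamma=\pi^2\delta/(2(p+1)h^2)$ and
$c,C>0$ are absolute constants. For uniform simple knots, this bound is
attained asymptotically when first the number of spans and then $p$ tends to
infinity. Under the same condition on $\delta$, we show that the scheme for
the heat equation is causal up to terms decaying exponentially at a rate of
order $\gamma$. We also show that every eigenbasis on a slab of length $T$ is
exponentially ill-conditioned in $L_2$, both in $\gamma T$ and in $p$.
\end{abstract}

\section{Introduction}

Space-time Isogeometric Analysis (IgA) approximates the solution of a parabolic
problem, such as
\begin{equation}\label{heat}
\partial_tu-\Delta u=f\ \text{ in }\Omega\times(0,T),\qquad
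u=0\ \text{ on }\partial\Omega\times(0,T),\qquad u(\cdot,0)=u_0,
\end{equation}
by splines that are smooth in time as well as in space. Langer, Moore and
Neum\"uller \cite{LMN} stabilized such discretizations with the time-upwind
test functions $v+\delta\partial_tv$. Discontinuous Galerkin (dG) coupling of
time slabs was added in \cite{HLNT}. On a tensor product slab, the system
matrix is
\begin{equation}\label{slabmatrix}
\mathbf A=\mathbf K_t\otimes\mathbf M_x+\mathbf M_t\otimes\mathbf K_x ,
\end{equation}
where neither $\mathbf K_t$ nor $\mathbf M_t$ is symmetric or triangular.

Hofer, Langer and Neum\"uller \cite{HLN} invert $\mathbf A$ by an eigenvalue or
Schur decomposition of $\mathbf M_t^{-1}\mathbf K_t$. This produces one spatial
matrix $\mathbf K_x+\lambda\mathbf M_x$ for each eigenvalue $\lambda$, and they
construct robust preconditioners under the hypothesis $\re\lambda>0$. For the
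stabilized scheme, this hypothesis is left open in \cite[Section~3.2]{HLN} and
is supported by experiments only. The experiments also suggest that the
condition number of the eigenvector matrix grows exponentially, so that the
fully parallel version of the solver breaks down.

Ill-conditioned temporal eigenvectors have since been observed for other
space-time schemes, and have led to alternative factorizations, see
\cite{LMST,LZ,BKLMST}. The lack of causality of smooth splines in time
motivated the modified upwind method of \cite{LST}. For a single polynomial in
time, related spectra can be described by Bessel polynomials \cite{KSWX}. For
uniform knots and a fixed degree, the matrices are Toeplitz up to boundary
rows, and \cite{SS,RT} indicate what to expect as their size tends to infinity.
We are not aware of an earlier quantitative description of the spectrum that
covers general knots or is uniform in the degree.

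In this paper, we show that positivity, causality and the failure of
diagonalization are all governed by the number
\begin{equation}\label{gamma}
\gamma=\frac{\pi^2\,\delta}{2(p+1)\,h^2},
\end{equation}
where $p$ is the temporal degree and $h$ is the largest temporal knot span. We
assume that the splines are continuous and that $0<\delta\le h_1/(p+1)^2$,
where $h_1$ is the first span. The knots are otherwise arbitrary. With absolute
constants $c,C>0$, the main results are the following.
\begin{enumerate}
\item Every eigenvalue satisfies $\re\lambda\ge\max\{c,1-Cp^{-1/2}\}\,\gamma$
(Theorem~\ref{thm:gap}). For uniform simple knots and in the limit of many
spans, the mean of the real parts is at most $(1+Cp\,9^{-p})\,\gamma$
(Theorem~\ref{thm:sharp}). Thus, for large $p$, most eigenvalues lie close to
the line $\re\lambda=\gamma$.
\item The influence of $f$ on the discrete solution at earlier times decays
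exponentially, at least at the same rate, for every conforming spatial
discretization (Theorem~\ref{thm:causal}).
\item Every eigenbasis has an $L_2$ condition number that is exponentially
large in $\gamma T$ and in $p$. A transformation $X$ to diagonal blocks of size
at most $k$ must satisfy $k+\ln\cond(X)\ge c\gamma T$ (Theorem~\ref{thm:diag}).
\end{enumerate}
For $\delta=\theta h$ with fixed $\theta$ and $p$, the gap is therefore of order
$1/h$, as for a time-stepping method, however long the slab is. The
unstabilized case $\delta=0$ is not covered, and we do not compute $c$ and $C$.

The proof uses exponentially weighted test functions, as in the local analysis
of the streamline diffusion method by Johnson, N\"avert and Pitk\"aranta
\cite{JNP}. Such arguments usually rely on superapproximation \cite{NS}, with
constants that depend on the degree. We replace that step by an exact identity
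for splines multiplied by an exponential. We combine it with a weighted dual
form of the approximation estimate with constant $h/\pi$ due to Sande, Manni
and Speleers \cite{SMS}.

Section~\ref{sec:prelim} introduces the scheme. Section~\ref{sec:gap} contains
the weighted estimate and the bounds for the eigenvalues.
Section~\ref{sec:solvers} treats causality and the solvers, and
Section~\ref{sec:num} compares \eqref{gamma} with published computations.
Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $c$ and $C$ denote positive absolute constants whose values may
change from line to line.

\subsection{Splines in time}

We consider one slab and shift its time interval to $J=(0,T)$. Let
$0=\tau_0<\dots<\tau_N=T$, $h_i=\tau_i-\tau_{i-1}$ and $h=\max_ih_i$. Let $S$ be
the space of complex splines of degree $p\ge1$ with interior knots $\tau_i$ of
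multiplicities $m_i\in\{1,\dots,p\}$, and let $N_t=\dim S$. Then
$S\subset H^1(J)$, and
\begin{equation}\label{charS}
v\in S\quad\Longleftrightarrow\quad
\prod_{i=1}^{N-1}(t-\tau_i)^{m_i}\;v^{(p+1)}=0
\quad\text{as a distribution on }J .
\end{equation}
We write $(u,v)=\int_Ju\bar v\,dt$ and $\|v\|=(v,v)^{1/2}$. For
$\sigma\in\mathbb R$, we set
\[
(u,v)_\sigma=(e^{-\sigma t}u,e^{-\sigma t}v),\qquad
\|v\|_\sigma=\|e^{-\sigma t}v\|,\qquad
\mathcal Iv(t)=\int_0^tv(s)\,ds .
\]

\subsection{The space-time scheme and its temporal pencil}

Let $V_h\subset H_0^1(\Omega)$ be finite-dimensional and $Q=\Omega\times J$.
The slab problem of \cite{HLNT,HLN} asks for $u_h\in S\otimes V_h$ such that
\begin{equation}\label{scheme}
\begin{split}
&(\partial_tu_h,v+\delta\partial_tv)_{Q}
+(\nabla_xu_h,\nabla_x(v+\delta\partial_tv))_{Q}+(u_h(0),v(0))_{\Omega}\\
&\qquad=(f,v+\delta\partial_tv)_{Q}+(u_0,v(0))_{\Omega}
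\qquad\forall v\in S\otimes V_h .
\end{split}
\end{equation}
Here $u_0$ is the initial value or the trace from the preceding slab, and
$\delta$ is the product $\theta_nh_n$ of \cite{HLN}. The matrices $\mathbf K_t$
and $\mathbf M_t$ in \eqref{slabmatrix} represent the forms
\[
k(u,v)=(u',v+\delta v')+u(0)\overline{v(0)},\qquad m(u,v)=(u,v+\delta v').
\]
Unless stated otherwise, the following assumption is in force.

\begin{assumption}\label{ass}
The upwind parameter satisfies $0<\delta\le h_1/(p+1)^2$.
\end{assumption}

This is the condition $\theta_n\le C_{inv}^{-2}$ of \cite[Section~3.2]{HLN},
with $C_{inv}$ taken from the polynomial trace inequality
$|v(0)|^2\le(p+1)^2h_1^{-1}\|v\|_{L_2(0,h_1)}^2$, see \cite{WH}. It gives
\begin{equation}\label{coer}
\delta|v(0)|^2\le\|v\|^2,\qquad
\re m(v,v)=\|v\|^2+\tfrac\delta2\big(|v(T)|^2-|v(0)|^2\big)\ge\tfrac12\|v\|^2
\end{equation}
for $v\in S$. Hence $m(Zu,v)=k(u,v)$ defines an operator $Z:S\to S$, with
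matrix $\mathbf M_t^{-1}\mathbf K_t$. With $\omega=\pi/h$, we also have
\begin{equation}\label{small}
2(p+1)\gamma=\delta\omega^2,\qquad
\delta\omega\le\frac{\pi}{(p+1)^2}<1,\qquad
h\gamma\le\frac1p,\qquad\delta\le\frac h4 .
\end{equation}

Both \eqref{scheme} and the eigenvalue problem reduce to a scalar problem.
Given $\lambda=\alpha+\imath\beta$, $F\in L_2(J)$ and $a\in\mathbb C$, find
$u\in S$ such that
\begin{equation}\label{scalar}
(u'-\lambda u-F,\,v+\delta v')+(u(0)-a)\overline{v(0)}=0\qquad\forall v\in S .
\end{equation}
The eigenfunctions of $Z$ are the non-trivial solutions for $F=0$ and $a=0$.

\section{The spectral gap}\label{sec:gap}

\subsection{An energy identity and positivity}

Let $u$ solve \eqref{scalar}. We define
\begin{equation}\label{defs}
z=u'-\lambda u,\qquad r=z-F,\qquad\rho=u(0)-a+\mathcal Ir,\qquad
g=\delta r-\rho .
\end{equation}
The choice $v=1$ shows that $\rho(T)=0$. Integration by parts then gives
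\begin{equation}\label{functional}
(r,v+\delta v')+(u(0)-a)\overline{v(0)}=(g,v')\qquad\forall v\in H^1(J).
\end{equation}
In particular,
\begin{equation}\label{orth}
(g,v')=0\qquad\forall v\in S .
\end{equation}

\begin{lemma}\label{lem:energy}
Let $\sigma\in\mathbb R$, suppose that $\kappa=1+\delta(\lambda-2\sigma)\neq0$,
and set $L=(g,(e^{-2\sigma t}u)')$. Then
\begin{equation}\label{energy}
W+(\sigma-\alpha)\|u\|_\sigma^2
=\re\frac{L+(F,\kappa u+\delta z)_\sigma+a\overline{u(0)}}{\bar\kappa},
\end{equation}
where
\[
W=\frac{\re\kappa}{|\kappa|^2}\big(\delta\|z\|_\sigma^2+|u(0)|^2\big)
-\frac12|u(0)|^2+\frac12e^{-2\sigma T}|u(T)|^2 .
\]
\end{lemma}
\begin{proof}
For $v=e^{-2\sigma t}u$, we have
$v+\delta v'=e^{-2\sigma t}(\kappa u+\delta z)$. Thus \eqref{functional} reads
\[
\bar\kappa(z,u)_\sigma+\delta\|z\|_\sigma^2+|u(0)|^2
=L+(F,\kappa u+\delta z)_\sigma+a\overline{u(0)} .
\]
We divide by $\bar\kappa$, take real parts, and insert
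\[
\re(z,u)_\sigma=\tfrac12e^{-2\sigma T}|u(T)|^2-\tfrac12|u(0)|^2
+(\sigma-\alpha)\|u\|_\sigma^2 .
\]
This gives \eqref{energy}. \qed
\end{proof}

For large $\delta|\lambda|$, the coefficient of $|u(0)|^2$ in $W$ is negative.
The next lemma controls this term using the first span only.

\begin{lemma}\label{lem:bdry}
For all $u\in S$ and $\lambda\in\mathbb C$, with $z=u'-\lambda u$, we have
\[
\delta^2|\lambda|^2|u(0)|^2\le\tfrac34|u(0)|^2
+e^{3/7}\,\delta\|z\|^2_{L_2(0,h_1)} .
\]
\end{lemma}
\begin{proof}
We may assume $\delta^2|\lambda|^2>3/4$, and we set $s=1/(\delta|\lambda|)$. On
$(0,h_1)$, the function $u$ is a polynomial, so that
$-\lambda u=\sum_{j\ge0}\lambda^{-j}z^{(j)}$. The orthonormal Legendre
polynomials $e_n$ of this interval satisfy
\[
|e_n^{(j)}(0)|=\sqrt{\frac{2n+1}{h_1}}\,\frac{(n+j)!}{j!\,(n-j)!\,h_1^j}
\le\sqrt{\frac{2n+1}{h_1}}\,\frac{(n(n+1))^j}{j!\,h_1^j},\qquad j\le n .
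\]
Expanding $z$ and applying the Cauchy--Schwarz inequality, we obtain
\[
|\lambda u(0)|^2\le\|z\|^2_{L_2(0,h_1)}\,\frac1{h_1}
\sum_{n=0}^p(2n+1)\exp\frac{2n(n+1)}{|\lambda|h_1}.
\]
By Jensen's inequality, the $n$-th term of the sum is at most the integral of
$\exp(2y/(|\lambda|h_1))$ over $n^2<y<(n+1)^2$. Since
$(p+1)^2\le h_1/\delta$, it follows that
\[
\delta^2|\lambda u(0)|^2\le\delta\|z\|^2_{L_2(0,h_1)}\,e^s\,\frac{\sinh s}{s}.
\]
We multiply by $1-\frac34s^2$ and use
$(1-\frac34s^2)e^s\sinh(s)/s\le\exp(s-\frac34s^2+\frac16s^2)\le e^{3/7}$. \qed
\end{proof}

\begin{proposition}\label{prop:pos}
Every eigenvalue of $Z$ has a positive real part.
\end{proposition}
\begin{proof}
Let $Zu=\lambda u$ with $u\ne0$, and let $\kappa=1+\delta\lambda$. Then
\[
\kappa\,m(u,u)=m(u,u)+\delta k(u,u)=\|u+\delta u'\|^2+\delta|u(0)|^2>0,
\]
so $\re\kappa>0$ by \eqref{coer}. Suppose that $\alpha\le0$. We use
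\eqref{energy} with $\sigma=0$, where $L=0$ by \eqref{orth}. Together with
\eqref{coer}, this gives
\[
\frac{\re\kappa}{|\kappa|^2}\big(\delta\|z\|^2+|u(0)|^2\big)
\le\big(\tfrac12+\delta\alpha\big)|u(0)|^2\le\frac{\re\kappa}2|u(0)|^2 .
\]
Since $|\kappa|^2\le1+\delta^2|\lambda|^2$ and $e^{3/7}<7/4$,
Lemma~\ref{lem:bdry} yields
$\delta\|z\|^2+|u(0)|^2\le\frac78(\delta\|z\|^2+|u(0)|^2)$. Hence
$u'=\lambda u$ and $u(0)=0$, which contradicts $u\neq0$. \qed
\end{proof}

A restriction of $\delta$ in terms of $h_1$ is necessary for every degree.

\begin{example}\label{ex}
Let $h_1$ be the only interior knot, let it be simple, and let
$T-h_1\ge(p+1)^2h_1$. In a real orthonormal basis $\{\psi_i\}$ of $S$, we have
$\mathbf M_t=\mathbf I+\delta\mathbf D^T$ with
$\mathbf D_{ij}=(\psi_j',\psi_i)$. The polynomials form an invariant subspace
of codimension one on which $\mathbf D$ is nilpotent. Therefore,
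$\det\mathbf M_t=1+\delta\tr\mathbf D$. Moreover,
\[
2\tr\mathbf D=\sum_i\psi_i(T)^2-\sum_i\psi_i(0)^2
\le\frac1{h_1}-\frac{2p+1}{h_1}.
\]
Here we used $\sum_i\psi_i(t)^2=\max_{v\in S}|v(t)|^2/\|v\|^2$, the trace
inequality on the second span, and the spline $v=(1-t/h_1)_+^p$. For
$\delta>h_1/p$, we obtain $\det\mathbf M_t<0$. The symmetric part of
$\mathbf K_t$ is positive definite, so $\det\mathbf K_t>0$. Thus the pencil has
a negative real eigenvalue.
\end{example}

\subsection{Splines and exponential weights}

For $\sigma\ne0$, the function $e^{-2\sigma t}u$ is no longer a spline, and we
have to estimate $L$. We start with an exact substitute for
superapproximation. Its first-order term in $\sigma$ states that
$(p+1)\mathcal Iu-tu\in S$. This function is the classical polar derivative of
$\mathcal Iu$.

\begin{lemma}\label{lem:exact}
If $u\in S$ and $\sigma\in\mathbb R$, then
$(1+2\sigma\mathcal I)^{p+1}(e^{-2\sigma t}u)\in S$.
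\end{lemma}
\begin{proof}
The derivative of order $p+1$ of this function is
$(\partial_t+2\sigma)^{p+1}(e^{-2\sigma t}u)=e^{-2\sigma t}u^{(p+1)}$. The claim
follows from \eqref{charS}. \qed
\end{proof}

Next we show that a function satisfying \eqref{orth} contains almost no
frequencies below $\omega$. For $\sigma=0$, estimate \eqref{prim} is dual to
the estimate of \cite{SMS}. A hat denotes the unitary Fourier transform on
$\mathbb R$.

\begin{lemma}\label{lem:freq}
Let $g\in L_2(J)$ satisfy \eqref{orth}, and let $|\sigma|\le\omega$. For
$1\le j\le p$, the function $g_j=\mathcal I^jg$ vanishes at $0$ and $T$, and
\begin{equation}\label{prim}
\|g_j\|_\sigma\le(\omega^2+\sigma^2)^{-j/2}\|g\|_\sigma .
\end{equation}
Moreover, the extension by zero of $G=e^{-\sigma t}g$ satisfies
\begin{equation}\label{low}
\big\|(1-\xi^2/\omega^2)_+\,\hat G\big\|_{L_2(\mathbb R)}\le\frac4p\,\|G\| .
\end{equation}
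\end{lemma}
\begin{proof}
The functions $(T-t)^j$, $j\le p$, and $(\tau_i-t)_+^p$ belong to $S$. Hence
\eqref{orth} gives $g_j(T)=0$ and $g_p(\tau_i)=0$. Let $G_0=G\ne0$ and
$G_j=e^{-\sigma t}g_j$, extended by zero. Then
$\hat G_{j-1}=(\sigma+\imath\xi)\hat G_j$. By the Cauchy--Schwarz inequality,
$\|G_j\|^2\le\|G_{j-1}\|\|G_{j+1}\|$ for $1\le j<p$. The ratios
$\|G_{j-1}\|/\|G_j\|$ are therefore non-increasing in $j$. For the last one,
Friedrichs' inequality on each span gives
\[
\|G_{p-1}\|^2=\|G_p'\|^2+\sigma^2\|G_p\|^2\ge(\omega^2+\sigma^2)\|G_p\|^2 .
\]
This proves \eqref{prim}. For $|\xi|\le\omega$, let
$y=(\xi^2+\sigma^2)/(\omega^2+\sigma^2)\in[0,1]$. Then
\[
(1-\xi^2/\omega^2)|\hat G|
\le2(1-y)\,y^{p/2}\,(\omega^2+\sigma^2)^{p/2}|\hat G_p| .
\]
Since $(1-y)y^{p/2}\le2/p$, estimate \eqref{low} follows from \eqref{prim}.
\qed
\end{proof}

The following lemma is the main step. The first term on its right-hand side
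carries no generic constant, and this fixes the factor $\pi^2/2$ in
\eqref{gamma}.

\begin{lemma}\label{lem:key}
Let $u\in S$, let $g\in L_2(J)$ satisfy \eqref{orth}, and let
$|\alpha|,|\sigma|\le\gamma$. With $z=u'-\lambda u$ and
$B^2=|u(0)|^2+e^{-2\sigma T}|u(T)|^2$, the number
$L=(g,(e^{-2\sigma t}u)')$ satisfies
\[
|L|\le2(p+1)|\sigma|\,\|g\|_\sigma
\left(\frac{\|z\|_\sigma}{\max\{\omega,|\beta|\}}
+\frac Cp\|u\|_\sigma+\frac{C}{\sqrt\omega}B\right).
\]
\end{lemma}
\begin{proof}
We insert the spline from Lemma~\ref{lem:exact} into \eqref{orth} and integrate
by parts. By Lemma~\ref{lem:freq}, there are no boundary terms, and we obtain
\[
L=-\sum_{j=0}^p\binom{p+1}{j+1}(2\sigma)^{j+1}(-1)^j(g_j,u)_\sigma,
\qquad g_0=g .
\]
Let $w=e^{-\sigma t}u$, $G=e^{-\sigma t}g$ and $\eta=2(p+1)|\sigma|/\omega$. By
\eqref{small}, we have $\eta\le\delta\omega<1$. Using \eqref{prim} and
$\sum_{j\ge1}\eta^j/(j+1)!\le\eta\le C/p$, we find
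\begin{equation}\label{Lfirst}
|L|\le2(p+1)|\sigma|\Big(|(G,w)|+\frac Cp\|G\|\|w\|\Big).
\end{equation}
It remains to bound $(G,w)$. Since $L=(G,w'-\sigma w)$, estimates
\eqref{Lfirst} and \eqref{small} imply
\begin{equation}\label{Gw}
|(G,w')|\le\frac{C\omega}p\|G\|\|w\| .
\end{equation}
The function $y=w'-\imath\beta w=e^{-\sigma t}z+(\alpha-\sigma)w$ satisfies
\begin{equation}\label{ybound}
\|y\|\le\|z\|_\sigma+\frac{C\omega}p\|w\| .
\end{equation}
If $|\beta|\ge\omega$, the claim follows from
$|\beta||(G,w)|\le|(G,w')|+\|G\|\|y\|$.

Now let $|\beta|<\omega$. We extend $w$ to $H^1(\mathbb R)$ by
$w(0)e^{(\imath\beta+\omega)t}$ for $t<0$ and by
$w(T)e^{(\imath\beta-\omega)(t-T)}$ for $t>T$. This increases $\|w\|^2$ by
$B^2/(2\omega)$ and $\|y\|^2$ by $\omega B^2/2$. For real $x$ and $|b|\le1$, we
have
\[
|1-bx|\le|x-b|+(1-x^2)_+ .
\]
For $|x|\ge1$, this follows from $(x-b)^2-(1-bx)^2=(x^2-1)(1-b^2)$, and for
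$|x|<1$ from $1-bx=(1-x^2)+x(x-b)$. We apply it with $x=\xi/\omega$ and
$b=\beta/\omega$. Plancherel's theorem and \eqref{low} yield
\[
\big|(G,w+\imath\beta\omega^{-2}w')\big|
\le\|G\|\Big(\frac1\omega\|y\|_{L_2(\mathbb R)}
+\frac4p\|w\|_{L_2(\mathbb R)}\Big).
\]
We remove the term with $w'$ by \eqref{Gw}, use \eqref{ybound}, and insert the
result into \eqref{Lfirst}. \qed
\end{proof}

\begin{lemma}\label{lem:g}
Let $u$ solve \eqref{scalar}, and let $|\sigma|\le\gamma$. Then the functions
in \eqref{defs} satisfy $\|g\|_\sigma\le(1+C/p)\,\omega^{-1}\|r\|_\sigma$.
\end{lemma}
\begin{proof}
Integration by parts gives
$\|g\|_\sigma^2=\delta(r,g)_\sigma+(r-2\sigma\rho,g_1)_\sigma$. From
\eqref{prim} and $\rho=\delta r-g$, we obtain
\[
\|g\|_\sigma\le(\delta+\omega^{-1})\|r\|_\sigma
+\frac{2|\sigma|}\omega\big(\delta\|r\|_\sigma+\|g\|_\sigma\big).
\]
The claim follows from $\delta\omega\le C/p$ and
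$2|\sigma|/\omega\le\pi/(p+1)^3<1/2$. \qed
\end{proof}

\subsection{The weighted estimate and the lower bound}

Let $c_0>0$ be the absolute constant chosen in the next proof, and let
$\varepsilon_p\in(0,1)$ solve $1-\varepsilon_p=c_0\,p\,\varepsilon_p^2$. Then
\begin{equation}\label{epsp}
\varepsilon_p\le\varepsilon_1<1\qquad\text{and}\qquad
c\,p^{-1/2}\le\varepsilon_p\le C\,p^{-1/2}.
\end{equation}

\begin{proposition}\label{prop:weighted}
Let $\varepsilon_p\le\varepsilon<1$ and
$|\alpha|,|\sigma|\le(1-\varepsilon)\gamma$. Suppose that $d=\sigma-\alpha$ is
positive and $d\ge\varepsilon|\sigma|$. Then, for all $\beta\in\mathbb R$,
every solution of \eqref{scalar} satisfies
\[
\|u\|_\sigma\le C\big(d^{-1}\|F\|_\sigma+d^{-1/2}|a|\big).
\]
\end{proposition}
\begin{proof}
Let $\nu=(1-\varepsilon)/p$, so that $\nu\le c_0\varepsilon^2$. We assume
$c_0\le0.01$. The constants $C$ below do not depend on $c_0$. By \eqref{small},
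\[
h|\sigma|\le\nu,\qquad\delta d\le\nu,\qquad|\re\kappa-1|\le\nu .
\]
Let $B$ be as in Lemma~\ref{lem:key}, and set
\[
A=\frac{\sqrt\delta\,\|z\|_\sigma}{|\kappa|},\qquad U=\|u\|_\sigma,\qquad
E^2=\varepsilon A^2+B^2+d\,U^2 .
\]
We distinguish Case~I, where $\delta|\beta|\le1/2$, from Case~II, where
$\delta|\beta|>1/2$.

\emph{Step 1: lower bound for $W$.} In Case~I, we have $|\kappa-1|^2\le1/3$ and
$|\kappa|^2\le2$. The coefficient of $|u(0)|^2$ in $W$ is therefore
$(1-|\kappa-1|^2)/(2|\kappa|^2)\ge1/6$, and
\[
W\ge(1-\nu)A^2+\tfrac16B^2 .
\]
In Case~II, let $Y=A^2+|u(0)|^2/|\kappa|^2$. We have
$|\kappa|^2\le(1+\nu)^2+\delta^2|\lambda|^2$ and
$\|z\|_{L_2(0,h_1)}\le e^{\nu}\|z\|_\sigma$. Hence Lemma~\ref{lem:bdry} gives
$|u(0)|^2\le1.8\,Y$, and
\[
W\ge(0.1-\nu)Y+\tfrac12e^{-2\sigma T}|u(T)|^2\ge0.03\,(A^2+B^2).
\]

\emph{Step 2: upper bound for $L$.} Let $x=|\sigma|/\gamma\le1-\varepsilon$, so
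that $2(p+1)|\sigma|=x\delta\omega^2$ and $x/p\le\nu$. We combine
Lemmas~\ref{lem:key} and \ref{lem:g} with
$\|r\|_\sigma\le\|z\|_\sigma+\|F\|_\sigma$ and $|\kappa|\ge1/2$. This gives
\[
\frac{|L|}{|\kappa|}\le x\Big(1+\frac Cp\Big)
\big(A+2\sqrt\delta\|F\|_\sigma\big)
\Big(\frac{|\kappa|\,\omega}{\max\{\omega,|\beta|\}}A
+\frac{C\sqrt\delta\,\omega}{p}U+C\sqrt{\delta\omega}\,B\Big).
\]
Since $|\kappa|\le1+\nu+\delta|\beta|$, the coefficient of $A$ in the last
bracket is at most $1+\nu+\delta\omega\le1+C/p$. In Case~II, it is at most
$4\delta\omega\le C/p$. Moreover, \eqref{small} implies
$x\sqrt{\delta\omega}\le C\nu$ and
\[
x\sqrt\delta\,\omega/p\le2\sqrt{\nu|\sigma|}\le2\sqrt{c_0\varepsilon d}.
\]
Thus
\begin{equation}\label{Lbound}
\frac{|L|}{|\kappa|}\le\big(A+2\sqrt\delta\|F\|_\sigma\big)
\big(qA+C\sqrt{c_0\varepsilon d}\,U+C\nu B\big),
\end{equation}
where $q=1-\varepsilon+C\nu$ in Case~I and $q=C\nu$ in Case~II.

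\emph{Step 3: absorption.} For small $c_0$, Step~1 gives
$W-qA^2+d\,U^2\ge0.02\,E^2$ in both cases. We insert \eqref{Lbound} into
\eqref{energy}. The products $AU$ and $AB$ contribute at most
$C\sqrt{c_0}\,E^2$. The two remaining terms on the right of \eqref{energy} are
bounded by $\|F\|_\sigma(U+\sqrt\delta A)+2|a|B$. Altogether,
\[
0.02\,E^2\le C\sqrt{c_0}\,E^2
+C\big((\sqrt{\delta/\varepsilon}+d^{-1/2})\|F\|_\sigma+|a|\big)E .
\]
We fix $c_0$ so that also $C\sqrt{c_0}\le0.01$. Since
$\delta d\le\nu\le\varepsilon$, we conclude that
$\sqrt d\,U\le E\le C(d^{-1/2}\|F\|_\sigma+|a|)$. \qed
\end{proof}

\begin{theorem}\label{thm:gap}
Let $S$ be a space of continuous splines of degree $p\ge1$ on an arbitrary knot
vector, and let Assumption~\ref{ass} hold. Then every eigenvalue $\lambda$ of
the pencil $(\mathbf K_t,\mathbf M_t)$ satisfies
\[
\re\lambda>(1-\varepsilon_p)^2\gamma
\ge\max\Big\{c,\,1-\frac C{\sqrt p}\Big\}\,\frac{\pi^2\delta}{2(p+1)h^2}.
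\]
\end{theorem}
\begin{proof}
Proposition~\ref{prop:pos} excludes $\alpha\le0$. If
$0<\alpha\le(1-\varepsilon_p)^2\gamma$, then Proposition~\ref{prop:weighted}
applies with $\varepsilon=\varepsilon_p$ and $\sigma=(1-\varepsilon_p)\gamma$.
It shows that \eqref{scalar} with $F=0$ and $a=0$ has only the trivial
solution. The second inequality follows from \eqref{epsp}. \qed
\end{proof}

\begin{remark}
In \cite{LMN}, the trial and test functions vanish at $t=0$. An eigenfunction
of that pencil solves \eqref{scalar} with $F=0$ and $a=\int_Jz\,dt$. Since
$u(0)=0$, the term containing $a$ in \eqref{energy} vanishes, and
Lemma~\ref{lem:bdry} is not needed. The same proofs then give
Theorem~\ref{thm:gap} for that pencil whenever $0<\delta\le h/(p+1)^2$.
\end{remark}

\subsection{Sharpness}

The smallest real part is at most the mean of all real parts, and the mean can
be read off from the trace.

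\begin{theorem}\label{thm:sharp}
Let the knots be uniform and simple, and let $\delta=\theta h$, with $p$ and
$0<\theta\le(p+1)^{-2}$ fixed. Then the eigenvalues $\lambda_i$ of $Z$, counted
with multiplicity, satisfy
\[
\lim_{N\to\infty}\frac1{N_t}\sum_{i=1}^{N_t}\frac{\re\lambda_i}{\gamma}
\le1+Cp\,9^{-p}.
\]
Consequently, for all sufficiently large $N$, we have
$|\min_i\re\lambda_i/\gamma-1|\le Cp^{-1/2}$, and at most $Cp^{-1/4}N_t$
eigenvalues satisfy $\re\lambda_i>(1+p^{-1/4})\gamma$.
\end{theorem}
\begin{proof}
We scale to $h=1$ and set $n=2p+2$, so that $\gamma=\theta\pi^2/n$. Let
$\mathbf K_c$ and $\mathbf M_c$ be the circulant matrices of size $N_t$
generated by the interior rows of $\mathbf K_t$ and $\mathbf M_t$ in the
B-spline basis. By Poisson's summation formula, their symbols are
\[
\sum_{j\in\mathbb Z}b_j\,\imath x_j(1-\imath\theta x_j)\quad\text{and}\quad
\sum_{j\in\mathbb Z}b_j(1-\imath\theta x_j),
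\]
where $x_j=\xi+2\pi j$ and $b_j=|2\sin(\xi/2)/x_j|^n$. The ranks of
$\mathbf K_t-\mathbf K_c$ and $\mathbf M_t-\mathbf M_c$ are bounded
independently of $N$, and so are the norms of all four matrices. The same holds
for $\mathbf M_t^{-1}$, by \eqref{coer} and the stability of the B-spline
basis, and for $\mathbf M_c^{-1}$, since $\sum_jb_j$ is continuous and
positive. Hence $\mathbf M_t^{-1}\mathbf K_t-\mathbf M_c^{-1}\mathbf K_c$ has
bounded rank and norm, and therefore bounded trace.

Let $\mu(\xi)$ and $V(\xi)$ be the mean and the variance of the points $x_j$
under the probabilities $a_j=b_j/\sum_lb_l$. The quotient of the two symbols is
$(\imath\mu+\theta(V+\mu^2))/(1-\imath\theta\mu)$. Its real part is
$\theta V/(1+\theta^2\mu^2)$, which is even in $\xi$. Thus
\begin{equation}\label{trace}
\lim_{N\to\infty}\frac{\re\tr Z}{N_t}
=\frac1\pi\int_0^\pi\frac{\theta V}{1+\theta^2\mu^2}\,d\xi
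\le\frac\theta\pi\int_0^\pi V\,d\xi .
\end{equation}
We have $V=4\pi^2\sum_{j<l}a_ja_l(j-l)^2$. For $0<\xi<\pi$ and
$j\notin\{0,-1\}$, we have $a_j\le|\xi/x_j|^n\le\max\{3,|j|\}^{-n}$. Since
$n\ge4$, the pairs containing such an index contribute at most $C3^{-n}$. With
$s=\xi/(2\pi-\xi)$, the remaining pair satisfies
$a_0a_{-1}\le s^n/(1+s^n)^2$. Since
$d\xi=2\pi(1+s)^{-2}ds\le\pi\,ds/(2s)$, we obtain
\[
\frac1\pi\int_0^\pi V\,d\xi
\le2\pi^2\int_0^1\frac{s^{n-1}}{(1+s^n)^2}\,ds+C3^{-n}
=\frac{\pi^2}n+C3^{-n}.
\]
With \eqref{trace}, this proves the first claim. By Theorem~\ref{thm:gap}, the
numbers $\re\lambda_i/\gamma-(1-\varepsilon_p)^2$ are positive. For large $N$,
their mean is at most $Cp^{-1/2}$. This bounds their minimum, and Markov's
inequality gives the last claim. \qed
\end{proof}

\section{Consequences for space-time solvers}\label{sec:solvers}

\subsection{Causality}

Within a slab, the solution of \eqref{scheme} depends on later values of $f$.
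The next theorem shows that this dependence decays exponentially.

\begin{theorem}\label{thm:causal}
Let Assumption~\ref{ass} hold, and let $0<\sigma\le(1-\varepsilon_p)\gamma$.
For every $V_h$, $f\in L_2(Q)$ and $u_0\in L_2(\Omega)$, the solution of
\eqref{scheme} satisfies
\[
\|e^{-\sigma t}u_h\|_{L_2(Q)}
\le C\big(\sigma^{-1}\|e^{-\sigma t}f\|_{L_2(Q)}
+\sigma^{-1/2}\|u_0\|_{L_2(\Omega)}\big).
\]
In particular, if $u_0=0$ and $f=0$ for $t<t_*$, then
\[
\|u_h\|_{L_2(\Omega\times(0,t_*-s))}
\le C\sigma^{-1}e^{-\sigma s}\|f\|_{L_2(Q)}\qquad\text{for }0<s<t_* .
\]
\end{theorem}
\begin{proof}
For fixed $F$ and $a$, the solution of \eqref{scalar} is a rational function of
$\lambda$. It vanishes at infinity and has no pole in $\re\lambda\le0$. On the
imaginary axis, Proposition~\ref{prop:weighted} gives
$\|u\|_\sigma\le C(\sigma^{-1}\|F\|_\sigma+\sigma^{-1/2}|a|)$. By the maximum
principle, this bound holds for all $\re\lambda\le0$. In an
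$L_2(\Omega)$-orthonormal eigenbasis of $(\mathbf K_x,\mathbf M_x)$, problem
\eqref{scheme} splits into problems \eqref{scalar} with real $\lambda<0$.
Summing the squared bounds proves the first estimate. The second follows by
bounding the weight on both sides. \qed
\end{proof}

\subsection{Diagonalization}

We identify a basis of $S$ with an isomorphism $X:\mathbb C^{N_t}\to S$. We set
$\cond(X)=\|X\|\|X^{-1}\|$, using the Euclidean norm and the $L_2(J)$ norm. The
Euclidean condition number of the matrix of B-spline coefficients differs from
$\cond(X)$ at most by the condition number of the B-spline basis. For
quasi-uniform knots, that factor depends on $p$ but not on $N$.

\begin{theorem}\label{thm:diag}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] If $X^{-1}ZX$ is diagonal, then
\[
\cond(X)\ge\frac{c\,\exp\big((1-\varepsilon_p)^4\gamma T\big)}
{p^{3/4}\sqrt{1+\gamma T}}
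\qquad\text{and}\qquad
\cond(X)\ge\frac{2^{\lfloor p/2\rfloor}}{\sqrt{p+1}} .
\]
\item[(b)] If $X^{-1}ZX$ is block diagonal with blocks of size at most $k$, then
\[
k+\ln\cond(X)\ge c\,\gamma T .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that the resolvent is large on a line to the left of the
spectrum. Let $\varepsilon_p\le\varepsilon<1$ and $x=(1-\varepsilon)^3\gamma$.
By Theorem~\ref{thm:gap}, all eigenvalues satisfy
$\re\lambda_i>x/(1-\varepsilon)$. Let
\[
R=\sup_{\re\lambda=x}\|(Z-\lambda)^{-1}\| .
\]
Assume that $xT\ge1$, and let $I=(T-1/x,T)$. The solution of \eqref{scalar}
with $F=0$ and $a=1$ is $u_\lambda=1+\lambda(Z-\lambda)^{-1}1$. The function
\[
\Phi(\lambda)=\frac{2x}{2x-\lambda}\,\sqrt x\;u_\lambda|_I\in L_2(I)
\]
is bounded and analytic in the strip $|\re\lambda|\le x$, and $\|\Phi(0)\|=1$.

For $\re\lambda=-x$, we apply Proposition~\ref{prop:weighted} with
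$\sigma=-(1-\varepsilon)x$ and $d=\varepsilon x$. It gives
$\|\Phi(\lambda)\|\le C\varepsilon^{-1/2}e^{-(1-\varepsilon)xT}$. For
$\re\lambda=x$, we have $|\lambda|=|2x-\lambda|\ge x$, and hence
$\|\Phi(\lambda)\|\le2+2xR\sqrt{xT}$. By the three-lines theorem, the product
of these two bounds is at least one. Therefore,
\begin{equation}\label{resolvent}
1+xR\ge c\,\sqrt{\frac{\varepsilon}{xT}}\;e^{(1-\varepsilon)xT}.
\end{equation}

(a) We take $\varepsilon=\varepsilon_p$. If $xT<1$, the first bound is trivial
for small $c$. Otherwise, we note that the eigenvalues have distance at least
$\varepsilon x$ from the line $\re\lambda=x$. Thus
$xR\le\cond(X)/\varepsilon$, and the first bound follows from
\eqref{resolvent} and \eqref{epsp}.

For the second bound, let $l=\lfloor p/2\rfloor$ and $v=t^{2l}$. We have
$Zt^j=jt^{j-1}$ for $1\le j\le p$. The Cauchy--Schwarz inequality in the
eigenvector coordinates gives $\|Z^lv\|^2\le\cond(X)^2\|v\|\|Z^{2l}v\|$.
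Evaluating the three norms, we obtain
\[
\cond(X)^2\ge\binom{2l}{l}\frac{\sqrt{4l+1}}{2l+1}\ge\frac{4^l}{2l+1}.
\]

(b) We take $\varepsilon=\varepsilon_1$, so that $x$ is an absolute multiple of
$\gamma$. Since $k\ge1$, we may assume $xT\ge1$.
Proposition~\ref{prop:weighted} with $\sigma=0$, $a=0$ and $F\in S$ gives
$\|(Z-\lambda)^{-1}\|\le C/x$ for $\re\lambda=-x$. Each diagonal block
$\mathbf Y$ therefore satisfies
$\|(\mathbf Y-\lambda)^{-1}\|\le C\cond(X)/x$ on that line. Let
\[
b(\lambda)=\prod_i\frac{\lambda-\lambda_i}{\lambda+2x+\bar\lambda_i},
\]
where the product runs over the eigenvalues of $\mathbf Y$ with multiplicity.
The function $b(\lambda)(\mathbf Y-\lambda)^{-1}$ is bounded and analytic for
$\re\lambda\ge-x$, and $|b|=1$ on the boundary. For $\re\lambda=x$, each factor
of $b$ has modulus at least
$(\re\lambda_i-x)/(\re\lambda_i+3x)\ge\varepsilon/4$. The maximum principle now
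yields $xR\le C(4/\varepsilon_1)^k\cond(X)^2$. Taking logarithms in
\eqref{resolvent}, we obtain $k+\ln\cond(X)\ge c\gamma T-C$. The left-hand side
is at least one, so $C$ can be dropped after decreasing $c$. \qed
\end{proof}

For uniform knots and $\delta=\theta h$, we have
$\gamma T=\pi^2\theta N/(2p+2)$. For fixed $p$ and $\theta$, part~(b) then shows
that every change of the temporal basis with a condition number polynomial in
$N$ leaves a coupled block of size proportional to $N$.

\subsection{Schur decomposition}

The Schur variant of \cite{HLN} solves the spatial problems one after another.
For $\lambda=\alpha+\imath\beta$, each of them is written as a real symmetric
block system and preconditioned by two copies of
$\mathbf K_x+(\alpha+|\beta|)\mathbf M_x$. If $\alpha>0$, the resulting
condition number is at most $\sqrt2$, see \cite[Sections~3.3 and 3.5]{HLN}.
Proposition~\ref{prop:pos} verifies this hypothesis. We can also bound the
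number of factorizations and the effect of inexact spatial solves.

\begin{corollary}
Let $\Lambda=(p+1)^2/\min_ih_i$, and assume $0<\delta\Lambda\le1$.
\begin{enumerate}
\item[(a)] At most $C+\log_2(\Lambda/\gamma)$ matrices
$\mathbf K_x+2^j\mathbf M_x$, $j\in\mathbb Z$, suffice to precondition all
$N_t$ spatial problems with condition number at most $2\sqrt2$.
\item[(b)] Write the slab system, multiplied by
$\mathbf M_t^{-1}\otimes\mathbf M_x^{-1}$, in $L_2$-orthonormal bases. Let
$\Theta=\Lambda(T+\gamma^{-1})$. If each spatial problem in the back
substitution is solved with relative residual at most $\eta\le c/\Theta$, then
the relative residual of the whole system is at most $C\Theta\eta$.
\end{enumerate}
\end{corollary}
\begin{proof}
On a span of length $h_i$, the orthonormal Legendre polynomials satisfy
$\sum_{n\le p}\|e_n'\|^2=p(p+1)^2(p+2)/h_i^2$. Hence $\|v'\|\le\Lambda\|v\|$ on
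$S$. It follows that $|k(u,v)|\le3\Lambda\|u\|\|v\|$, and \eqref{coer} gives
$\|Z\|\le6\Lambda$. By Theorem~\ref{thm:gap}, all shifts $\alpha+|\beta|$ lie in
$[c\gamma,9\Lambda]$. Rounding a shift up to a power of two increases the
condition number at most by a factor of two. This proves (a).

For (b), let $\mathcal Ay=b$ be the block triangular system, and let
$\mathcal D$ be the block diagonal part of $\mathcal A$. Then
$\|\mathcal A-\mathcal D\|\le2\|Z\|$. Theorem~\ref{thm:causal} with
$\sigma=\min\{1/T,(1-\varepsilon_p)\gamma\}$ gives
$\|\mathcal A^{-1}\|\le C(T+\gamma^{-1})$. Thus
$\|\mathcal D\mathcal A^{-1}\|\le C\Theta$. For the computed vector $\tilde y$,
the blocks of $e=\mathcal A\tilde y-b$ are exactly the residuals of the spatial
problems. For $\eta\le1/2$, we therefore have
$\|e\|\le2\eta\|\mathcal D\tilde y\|\le C\Theta\eta(\|b\|+\|e\|)$, and the claim
follows. \qed
\end{proof}

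For uniform knots and fixed $p$ and $\theta$, the number of factorizations is
thus independent of $N$, and the residuals are amplified at most linearly
in $N$.

\section{Numerical examples}\label{sec:num}

We have not carried out new computations. Table~\ref{tab} compares $\gamma$ with
the smallest real parts reported in \cite[Table~2]{HLN} for $T=1$. We read six
and eight uniform refinements as $N=64$ and $N=256$, with $\delta=\theta/N$.

\begin{table}
\centering
\begin{tabular}{|l|l||r|r|r|r|r|r|r|}\hline
\multicolumn{2}{|r||}{$p$}&1&2&3&4&5&6&7\\\hline\hline
$\theta=0.01$&reported in \cite{HLN}&7.7&4.0&3.0&2.5&2.0&1.8&1.6\\
$N=256$&$\gamma$&6.3&4.2&3.2&2.5&2.1&1.8&1.6\\\hline
$\theta=0.1$&reported in \cite{HLN}&18.6&9.9&7.4&6.0&5.1&4.5&4.0\\
$N=64$&$\gamma$&15.8&10.5&7.9&6.3&5.3&4.5&3.9\\\hline
\end{tabular}
\medskip
\caption{Smallest real part of the eigenvalues and the value of \eqref{gamma}.}
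\label{tab}
\end{table}

For $p\ge2$, the two values differ by less than $7\%$. This is closer than our
theorems guarantee, and for $\theta=0.1$ Assumption~\ref{ass} holds only for
$p\le2$. When $\gamma T$ is small, the reported values are considerably larger
than $\gamma$. For several parameter choices with large $\gamma$, they level
off near $34$. Since $e^{34.5}\approx10^{15}$, estimate \eqref{resolvent}
suggests that these entries are determined by rounding errors. We have not
verified this explanation.

\section{Conclusions}\label{sec:concl}

For $0<\delta\le h_1/(p+1)^2$, the temporal eigenvalues of time-upwind
space-time IgA lie in the right half-plane, for continuous splines of every
degree on every knot vector. Their distance from the imaginary axis is at least
of order $\gamma$, and the constant $\pi^2/2$ in $\gamma$ is asymptotically
sharp. The same weighted estimate shows that the scheme is almost causal and
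that long slabs cannot be decoupled by a well-conditioned change of the
temporal basis.

Two questions remain. For $\delta=0$, the real parts are known to be
non-negative \cite{HLN}, but our argument does not exclude purely imaginary
eigenvalues. Moreover, Assumption~\ref{ass} and the counterexample for
$\delta>h_1/p$ in Example~\ref{ex} are separated by a factor of order $p$.

\end{document}
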